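# A Sharp Bound on Negative Parameters for Superlinear Convergence of the Broyden and Non-Quasi-Newton Families on Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how negative the parameter $\varphi_k$ of the Broyden and non-quasi-Newton families may be if superlinear convergence is to hold from every starting point and every positive definite starting matrix. The objective is uniformly convex with Hölder continuous Hessian. The Wolfe-type line search tries the unit step first and has constants $0<\varepsilon_1<\varepsilon_2\le1-2\varepsilon_1$. Let $\max\{-p,(1-\nu)\varphi_k^*\}\le\varphi_k\le1-\delta$, where $\varphi_k^*$ makes the update singular. For a strong Wolfe search, monotone or not, we prove that Q-superlinear convergence is guaranteed if and only if $p<\max\{1/(1-\nu),\,1+1/\varepsilon_2\}$. For a monotone weak Wolfe search the same holds with $1-2\varepsilon_1$ in place of $\varepsilon_2$. For a non-monotone weak Wolfe search, $p<1/(1-\nu)$ is sufficient, and it is necessary when $\nu\ge1/(2-2\varepsilon_1)$.

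**Keywords** Broyden class; preconvex updates; non-quasi-Newton; non-monotone line search; superlinear convergence

## 1 Introduction

We study the problem $\min_{x\in R^n}f(x)$ and the iteration

$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_k=-B_k^{-1}g_k,\qquad g_k=\nabla f(x_k). \tag{1}$$

Write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The non-quasi-Newton family [1, 2] is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{Q_k}{(y_k^Ts_k)^2}y_ky_k^T+\varphi_kV_kV_k^T, \tag{2}$$

where

$$Q_k=t_ky_k^Ts_k+2(1-t_k)(f_{k+1}-f_k-g_k^Ts_k),\qquad V_k=(s_k^TB_ks_k)^{1/2}\Big(\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}\Big).$$

We allow any $t_k\in[0,2]$. The value $t_k=1$ gives the Broyden class, with BFGS at $\varphi_k=0$ and DFP at $\varphi_k=1$. Other values use function information, as in Yuan [3] and Yuan and Byrd [4]. The update is singular at

$$\varphi_k^*=\frac1{1-\mu_k},\qquad \mu_k=\frac{(s_k^TB_ks_k)(y_k^TB_k^{-1}y_k)}{(y_k^Ts_k)^2}\ge1,$$

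with $\varphi_k^*=-\infty$ if $\mu_k=1$.

On uniformly convex functions with Lipschitz Hessian, Powell [5] proved superlinear convergence of BFGS from arbitrary starting data. Byrd, Nocedal and Yuan [6] extended this to $0\le\varphi<1$. Explicit rates are now known locally for the convex class [7] and globally for BFGS [8, 9].

Less is known for negative parameters. Zhang and Tewarson [10] advocated them and proved global convergence when $(1-\nu)\varphi_k^*\le\varphi_k\le0$. Byrd, Liu and Nocedal [11] also argued that negative values are desirable. They showed, however, that Q-superlinear convergence requires strong restrictions, gave sufficient conditions of summability type, and noted the difficulty of designing practical rules. Bounded parameters are covered by the local theory of Stachurski [12], which needs an accurate $B_0$. With exact line searches, the Broyden parameter does not affect the iterates [13].

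Liu [1] combined (2) with a non-monotone line search and asserted superlinear convergence throughout $[(1-\nu)\varphi_k^*,1-\delta]$. That interval is too large, as Theorem 3.3 shows. We therefore consider

$$\max\{-p,\ (1-\nu)\varphi_k^*\}\le\varphi_k\le1-\delta,\qquad p>0,\quad \nu,\delta\in(0,1), \tag{3}$$

and ask which $p$ are admissible. This includes a negative constant truncated to preserve positive definiteness. To our knowledge, no $p>0$ was known to be admissible for arbitrary starting data and inexact searches.

Our line search is non-monotone in the sense of [14], with a cumulative decrease test like those of [1, 15, 16]. We use the ordinary Wolfe curvature condition rather than the relaxed one in [1]. Put $\Delta_k=-g_k^Ts_k$.

**Algorithm 1**

**Step 1.** Choose $x_0$, a symmetric positive definite $B_0$, an integer $M_0\ge0$ and constants $0<\varepsilon_1<\varepsilon_2\le1-2\varepsilon_1$. Set $k=0$.

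**Step 2.** Stop if $g_k=0$. Otherwise compute $d_k$ and choose $F_k\in[f_k,\bar F_k]$, where

$$\bar F_k=\max_{\max\{0,k-M_0\}\le h\le k}\Big\{f_h-\varepsilon_1\sum_{j=h}^{k-1}\Delta_j\Big\}.$$

**Step 3.** Find $\lambda=\lambda_k>0$ such that

$$f(x_k+\lambda d_k)\le F_k+\varepsilon_1\lambda g_k^Td_k, \tag{4}$$

$$\nabla f(x_k+\lambda d_k)^Td_k\ge\varepsilon_2g_k^Td_k. \tag{5}$$

This is the *weak* search. The *strong* search also requires

$$\nabla f(x_k+\lambda d_k)^Td_k\le-\varepsilon_2g_k^Td_k. \tag{6}$$

Take $\lambda_k=1$ whenever it is acceptable.

**Step 4.** Choose $t_k\in[0,2]$ and $\varphi_k$ satisfying (3). Apply (1) and (2), increase $k$, and return to Step 2.

The search is *monotone* if $F_k=f_k$ for all $k$. Define

$$\sigma=\begin{cases}\varepsilon_2&\text{for the strong search},\\ 1-2\varepsilon_1&\text{for the weak search},\end{cases}\qquad p^*=\max\Big\{\frac1{1-\nu},\ 1+\frac1\sigma\Big\}. \tag{7}$$

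Under Assumptions 1–3 below, we prove that for strong or monotone searches superlinear convergence is guaranteed exactly when $p<p^*$. In particular, $p=2$ is always admissible for these searches. We also prove that $p<1/(1-\nu)$ suffices for every version of Algorithm 1. Hence any negative constant may be used, provided the truncation is matched to it.

The usual tool for such results is the function $\operatorname{tr}B-\ln\det B$ of Byrd and Nocedal [17]. A negative parameter can increase it even on a quadratic, and we use it only to obtain linear convergence. For the superlinear rate we use a bounded potential that depends on both $B_k$ and $g_k$. It expresses that a harmful reduction of $B_k$ shows up in the next gradient and is then corrected.

## 2 Preliminary assumptions and lemmas

**Assumption 1.** $f$ is convex and twice continuously differentiable on $R^n$, with Hessian $G(x)$.

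**Assumption 2.** The set $D=\{x:f(x)\le f_0\}$ is bounded, and $mI\preceq G(x)\preceq MI$ on $D$ for some $M\ge m>0$.

Let $x^*$ be the minimizer and $f^*=f(x^*)$. We consider only runs that do not terminate. We write $u^+=\max\{u,0\}$, and $C$ denotes a positive constant independent of $k$ that may change from line to line.

**Lemma 2.1.** Under Assumptions 1 and 2, Algorithm 1 is well defined, $x_k\in D$, and

$$\bar F_{k+1}\le\bar F_k-\varepsilon_1\Delta_k,\qquad m\|s_k\|^2\le Q_k\le M\|s_k\|^2, \tag{8}$$

$$\frac{\det B_{k+1}}{\det B_k}=\big(1+\varphi_k(\mu_k-1)\big)\frac{Q_k}{s_k^TB_ks_k},\qquad 1+\varphi_k(\mu_k-1)\ge\nu. \tag{9}$$

**Proof.** Suppose that $x_k\in D$ and $B_k\succ0$. A monotone strong Wolfe step exists, and it is acceptable. The first part of (8) follows from (4) and the definition of $\bar F_k$. It gives $f_{k+1}\le\bar F_0=f_0$. By Taylor's formula,

$$Q_k=\int_0^1\big[t_k+2(1-t_k)(1-\xi)\big]\,s_k^TG(x_k+\xi s_k)s_k\,d\xi. \tag{10}$$

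The weight is nonnegative and has integral one, which proves the rest of (8).

With $\tau_k=Q_k/y_k^Ts_k$, formula (2) is the Broyden update for the pair $(s_k,\tau_ky_k)$. The standard determinant formula and positivity criterion for that update [11], together with (3), give (9) and $B_{k+1}\succ0$. ∎

We next examine one update in coordinates in which $\tau_ky_k=s_k$. Let $B\succ0$, $\|e\|=1$, and $\varphi,r\in R$. Define

$$a=e^TBe,\quad b=Be-ae,\quad q=\frac{\|b\|^2}a,\quad c=1-a,\quad u=c-q,\quad z=-\varphi q,$$

$$S=B-\frac{Bee^TB}a,\qquad B'=ee^T+S+\varphi\frac{bb^T}a,\qquad \mu=a\,e^TB^{-1}e.$$

The vectors $g=-Be$ and $g'=re-b\ne0$ will represent consecutive gradients. We have the first identity below, and we define $u'$ by the second:

$$u=1-\frac{\|g\|^2}{g^TB^{-1}g},\qquad u'=1-\frac{\|g'\|^2}{g'^TB'^{-1}g'}. \tag{11}$$

Let $N$ be the positive part of $B-I$, and put $E(B)=\operatorname{tr}N$ and $\zeta=e^TBNe/a\ge0$. Note that $Se=0$ and that $S$ is positive definite on $e^\perp$. When $q>0$, we invert $S$ on $e^\perp$ and define

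$$\hat\ell=\frac{\|b\|^2}{b^TS^{-1}b},\qquad \ell=\hat\ell-z,\qquad w=\frac q{u^++q},\qquad \gamma=\frac{r^2}{aq}.$$

Part (b) of the next lemma is a quantitative, one-sided form of the eigenvalue monotonicity found by Fletcher [18] for the convex class.

**Lemma 2.2.** Suppose that $\varphi\le1-\delta$ and $1+\varphi(\mu-1)\ge\nu$. Then:

(a) $\operatorname{tr}B'=\operatorname{tr}B+u-z$.

(b) $u\ge-\zeta$ and $E(B')\le E(B)-\delta\zeta$.

(c) If $q>0$, then $\ell/\hat\ell=1+\varphi(\mu-1)$ and

$$z\le(1-\nu)\hat\ell,\qquad \hat\ell\le1-w+\|B\|\frac\zeta q,\qquad u'=\frac{1-\ell}{1+\gamma\ell}. \tag{12}$$

**Proof.** Part (a) follows from $\|Be\|^2/a=a+q=1-u$.

(b) Put $v=B^{1/2}e/\sqrt a$ and $\Pi=I-vv^T$. Then $1-u=v^TBv\le1+v^TNv=1+\zeta$. The matrix $S=B^{1/2}\Pi B^{1/2}$ has the same eigenvalues as $\Pi B\Pi\preceq I+\Pi N\Pi$. Hence

$$E(S)\le\operatorname{tr}(\Pi N\Pi)=E(B)-\zeta.$$

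Also $S+bb^T/a=(I-ee^T)B(I-ee^T)$, so the same argument gives $E(S+bb^T/a)\le E(B)$. Finally, $E(B')=E(S+\varphi bb^T/a)$. The assertion follows from monotonicity of $E$ when $\varphi\le0$, and from convexity of $E$ when $0\le\varphi\le1-\delta$.

(c) Block inversion gives $\mu-1=b^TS^{-1}b/a=q/\hat\ell$. This proves the formula for $\ell/\hat\ell$ and the bound on $z$. The Sherman–Morrison formula gives $b^TB'^{-1}b=\|b\|^2/\ell$. Thus $g'^TB'^{-1}g'=r^2+aq/\ell$, which yields the formula for $u'$.

For the remaining inequality, put $h=(B-a(1-w)I)e=b+awe$. We have $0\le a(1-w)\le1$, since $a\le1$ if $u\ge0$ and $w=1$ otherwise. Diagonalizing $B$ therefore gives

$$h^T(B-I)h\le e^TBNBe\le a\|B\|\zeta.$$

Since $b^TSb=h^TSh=h^TBh-(h^TBe)^2/a$, we obtain

$$b^TSb/a\le q+aw^2-(q+aw)^2+\|B\|\zeta.$$

If $u\ge0$, then $q=cw$, and the first three terms sum to $q(1-w)$. If $u<0$, they sum to $u(1-u)<0=q(1-w)$. The Cauchy–Schwarz inequality gives $\hat\ell\le b^TSb/(aq)$, which completes the proof. ∎

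The two terms of $p^*$ come from the next two scalar inequalities. In both lemmas, $u,q,z$ are positive numbers and

$$c=u+q\le1,\qquad a=1-c,\qquad w=q/c.$$

**Lemma 2.3.** Let $P>1$ and

$$U_1(v)=\frac{((P+1)v-1)^+}{P+2}.$$

Suppose that $z<Pq$ and $z\le(1-w)/P$. Let $u'$ be a real number which, if $c\le1/P$, has the form

$$u'=\frac{1-\ell}{1+\gamma\ell},\qquad 0\le\ell\le1-w-z,\qquad 0\le\gamma\le\frac{c^2}{aq}.$$

Then $u-z+U_1(u')-U_1(u)>0$.

**Proof.** We have $z\le u/(Pc)$ and $Pc>Pu+z$. Hence $z^2<u(1-Pz)$. The arithmetic–geometric mean inequality gives

$$(P+2)z<u+1. \tag{13}$$

Since $u-U_1(u)=\min\{u,(u+1)/(P+2)\}$ and $U_1\ge0$, this settles the case $z<u$.

Let $z\ge u$. Then $c\le1/P$, and (13) gives $U_1(u)=0$. The expression for $u'$ decreases in $\ell$ and $\gamma$, so

$$u'\ge\frac{aw(w+z)}{a(w+u)-c(z-u)}=w+\frac{w(z-u)}{a(w+u)-c(z-u)}.$$

From $u\le z<Pcw$ we get

$$\frac{a(w+u)}w\le(1-c)(1+Pc)\le\frac{(P+1)^2}{4P}\le\frac{P+1}2.$$

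Thus $u'\ge w+2(z-u)/(P+1)$. Moreover, $(P+1)w-1=(Pq-u)/c>P(z-u)$. Together these give $(P+1)u'-1>(P+2)(z-u)$, that is, $U_1(u')>z-u$. ∎

**Lemma 2.4.** Let $P\ge2$ and

$$\kappa(v)=1+(P-2)\max\{v,1/P\},\qquad U_2(v)=\int_0^{v^+}\frac{\kappa(\xi)}{1+\kappa(\xi)}\,d\xi.$$

Suppose that $z<Pq$ and

$$u'=\frac{1-\ell}{1+\gamma\ell},\qquad 0\le\ell\le1-w-z,\qquad 0\le\gamma\le\frac{\min\{c,1/P\}}{(P-1)q}.$$

Then $u-z+U_2(u')-U_2(u)>0$.

**Proof.** Keep $u$ and $z$ fixed and decrease $q$ to $z/P$. The upper bound on $\ell$ strictly increases, and the upper bound on $\gamma$ does not decrease. With $h=Pu+z$, substitution of these bounds gives

$$u'>\bar u:=\frac{\alpha z^2}{u+\beta z},\qquad(\alpha,\beta)=\begin{cases}\Big(\dfrac{(P-1)(1+h)}{Ph},\ \dfrac{P-1-h}P\Big),&h\le1,\\[3mm] \Big(\dfrac{(P-1)(1+h)}P,\ \dfrac{(P-2)h}P\Big),&h>1.\end{cases}$$

Write $\kappa=\kappa(u)$. The function $U_2$ is convex and strictly increasing on $[0,\infty)$, so

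$$U_2(u')-U_2(u)>\frac\kappa{1+\kappa}(\bar u-u).$$

It suffices to prove $\kappa\bar u-(\kappa+1)z+u\ge0$. Put $X=1+\beta-\kappa$ and $Y=\alpha-1-\beta$. After multiplication by $u+\beta z$, this inequality becomes

$$(z-u)^2-Xz(z-u)+\kappa Yz^2\ge0. \tag{14}$$

(1) Let $h\le1$. Then $\kappa=2(P-1)/P\ge1$ and

$$X=\frac{1-h}P,\qquad Y=\frac{(1-h)(P-1-h)}{Ph}\ge X^2.$$

So the left side of (14) is a positive semidefinite form in $z-u$ and $z$.

(2) Let $h>1$. Then

$$Y=\frac{h-1}P,\qquad X=\frac{P-2}P\big(h-\max\{Pu,1\}\big).$$

Hence $0\le X\le z<1$ and $X\le(P-2)Y$. Since $\kappa\ge(P-2)u$, we also have $\kappa Y\ge Xu$.

Inequality (14) is immediate if $z\le u$. If $z>u$, its left side is at least

$$(1-X)(z-u)^2-Xu(z-u-z^2).$$

This is nonnegative if $z-u\le z^2$. Otherwise $u<z(1-z)$ and $z^2<z-u$, so

$$Xu(z-u-z^2)\le z^2(1-z)(z-u)\le(1-X)(z-u)^2.\qquad∎$$

## 3 Global and superlinear convergence

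The algorithm is invariant under linear changes of variables, so we may assume $G(x^*)=I$. The first theorem adapts the arguments of [6, 10, 17] to Algorithm 1 and holds for every $p$.

**Theorem 3.1.** Under Assumptions 1 and 2, $x_k\to x^*$ R-linearly.

**Proof.** Let $\theta_k$ be the angle between $-g_k$ and $s_k$. By (5), $M\|s_k\|^2\ge y_k^Ts_k\ge(1-\varepsilon_2)\Delta_k$. Hence

$$\Delta_k\ge\frac{1-\varepsilon_2}M\|g_k\|^2\cos^2\theta_k\ge\frac{2m(1-\varepsilon_2)}M(f_k-f^*)\cos^2\theta_k. \tag{15}$$

By (8), $\sum\Delta_k<\infty$. Convexity shows that $f_k+\sum_{j<k}\Delta_j$ is nondecreasing. It is also bounded, so $f_k$ converges. By (15), either $x_k\to x^*$ or $\cos\theta_k\to0$.

Let $\chi_k$ be the tangent of the angle between $s_k$ and $y_k$. It is bounded, and it tends to zero if $x_k\to x^*$. In either case, $\chi_k\cos\theta_k\to0$.

Put $A_k=\|B_ks_k\|^2/s_k^TB_ks_k$, so that $s_k^TB_ks_k/\|s_k\|^2=A_k\cos^2\theta_k$. Adding and subtracting $s_k/\|s_k\|^2$ in the definition of $V_k$ gives $\|V_k\|\le\sqrt{A_k}(1+\chi_k\cos\theta_k)$. For large $k$, Lemma 2.1 therefore yields

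$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+C-\frac\delta2A_k,\qquad \frac{\det B_{k+1}}{\det B_k}\ge\frac{\nu m}{A_k\cos^2\theta_k}.$$

The function $\psi(B)=\operatorname{tr}B-\ln\det B$ is positive, and $\ln A-\delta A/2$ is bounded above. Thus $\psi(B_{k+1})\le\psi(B_k)+C+\ln\cos^2\theta_k$, and

$$\sum_{j<k}\ln(1/\cos^2\theta_j)\le Ck.$$

Divide the indices into consecutive blocks of length $M_0+1$. For every $J$, in at least half of the first $J$ blocks all $\cos\theta_j$ exceed a fixed positive constant. Let such a block end at $k$, and let $h$ attain the maximum defining $\bar F_k$. Then $h$ belongs to the block. By (15), for a fixed $c_0>0$,

$$\Delta_h\ge c_0(f_h-f^*)\ge c_0(\bar F_{k+1}-f^*).$$

Now (8) gives $(1+\varepsilon_1c_0)(\bar F_{k+1}-f^*)\le\bar F_{k-M_0}-f^*$. Hence $\bar F_k-f^*$ tends to zero R-linearly. It dominates $m\|x_k-x^*\|^2/2$. ∎

For the main result we need one more assumption.

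**Assumption 3.** There are $L,\vartheta>0$ such that $\|G(x)-G(x^*)\|\le L\|x-x^*\|^\vartheta$ near $x^*$.

**Theorem 3.2.** Let Assumptions 1–3 hold, and let $\{x_k\}$ be generated by Algorithm 1. Suppose that either

(I) $p<1/(1-\nu)$, or

(II) $p<1+1/\sigma$ and the search is strong or monotone.

Then $\lambda_k=1$ for all large $k$, the matrices $B_k$ and $B_k^{-1}$ are bounded, and

$$\sum_k\frac{\|x_{k+1}-x^*\|^2}{\|x_k-x^*\|^2}<\infty. \tag{16}$$

In particular, the convergence is Q-superlinear, and $\|x_k-x^*\|\le(C/k)^{k/2}\|x_0-x^*\|$ for $k\ge1$, with $C$ depending on the run.

**Proof.** In case (I), set $P=1/(1-\nu)$ and $U=U_1$. In case (II), set $P=1+1/\sigma>2$ and $U=U_2$. In both cases $p<P$. The function $U$ is nonnegative and 1-Lipschitz, it vanishes on $(-\infty,0]$, and $U(v)\le\frac{P+1}{P+2}v$ on $[0,1]$.

*(1) Normalization.* Put

$$G_k=\tau_k\int_0^1G(x_k+\xi s_k)\,d\xi,\qquad \tau_k=Q_k/y_k^Ts_k.$$

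By Theorem 3.1, Assumption 3 and (10), there is $\rho\in(0,1)$ such that $\tau_k=1+O(\rho^k)$ and $G_k=I+O(\rho^k)$.

We describe iteration $k$ in the variables $G_k^{1/2}x$, where $\tau_ky_k=s_k$ exactly. Apply Lemma 2.2 with

$$B=\tilde B_k:=G_k^{-1/2}B_kG_k^{-1/2},\qquad e=\frac{G_k^{1/2}d_k}{\|G_k^{1/2}d_k\|},\qquad r=\frac{\lambda_k}{\tau_k}-a,\qquad\varphi=\varphi_k,$$

and attach the index $k$ to its quantities. Then $B_k'=G_k^{-1/2}B_{k+1}G_k^{-1/2}$. The transformed gradients at $x_k$ and $x_{k+1}$ are $g$ and $g'$ multiplied by a common positive factor.

By the min–max principle, the eigenvalues of $\tilde B_{k+1}$ differ from those of $B_k'$ by factors $1+O(\rho^k)$. The number $n+E(B)$ is the sum of the eigenvalues of $B$ after those below one are replaced by one. Hence Lemma 2.2(b) gives

$$n+E(\tilde B_{k+1})\le(1+C\rho^k)\big(n+E(\tilde B_k)-\delta\zeta_k\big).$$

It follows that $B_k$ is bounded and

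$$\sum_k\eta_k<\infty,\qquad\text{where }\eta_k:=\zeta_k+\rho^k.$$

The numbers $a_k,q_k,u_k,u_k',z_k,\hat\ell_k,\ell_k$ are then bounded. By (11) and Lemma 2.2(a),

$$u_{k+1}=u_k'+O(\rho^k),\qquad \operatorname{tr}\tilde B_{k+1}=\operatorname{tr}\tilde B_k+u_k-z_k+O(\rho^k). \tag{17}$$

*(2) The line search.* Let $\phi(\lambda)=f(x_k+\lambda d_k)$. We have $\phi'(\lambda_k)/|\phi'(0)|=r_k/a_k$. Whenever $\lambda d_k\to0$,

$$\frac{\phi'(\lambda)}{|\phi'(0)|}=-1+(1+o(1))\frac\lambda{a_k},\qquad \frac{\phi(\lambda)-\phi(0)}{\lambda|\phi'(0)|}=-1+(1+o(1))\frac\lambda{2a_k}. \tag{18}$$

This applies to $\lambda=\lambda_k$. It also applies to $\lambda=1$ on indices with $\lambda_k>1$, and on indices with $a_k\ge1/2$, where $\|d_k\|=O(\|g_k\|)$.

Suppose $\lambda_k>1$. By convexity, the unit step must have failed (5). Then (18) gives $a_k\ge(1-o(1))/(1-\varepsilon_2)$. But $a_k\le1-u_k\le1+\zeta_k$, so this happens only finitely often.

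Suppose $\lambda_k<1$. By convexity, the unit step must have failed (4) or (6). Using (18) when $a_k\ge1/2$, together with $F_k\ge f_k$ and $2-2\varepsilon_1\ge1+\varepsilon_2$, we find

$$\lambda_k<1\quad\Longrightarrow\quad a_k\le\frac1{1+\varepsilon_2}+o(1). \tag{19}$$

On these indices, (5) gives $r_k\ge-\varepsilon_2a_k\ge-(1+o(1))c_k$, while $r_k\le c_k+O(\rho^k)$.

If $\lambda_k=1$, then $r_k=c_k+O(\rho^k)$. Thus in every case

$$|r_k|\le(1+o(1))|c_k|+O(\rho^k). \tag{20}$$

In case (II) we also have

$$|r_k|\le(\sigma+o(1))a_k. \tag{21}$$

For the strong search, this follows from (5) and (6). For the monotone weak search, it follows from (4), (5), (18) and $\varepsilon_2\le\sigma$.

*(3) The potential.* Define

$$\Gamma_k=u_k-z_k+U(u_k')-U(u_k).$$

By (17), $\Gamma_k$ is, up to $O(\rho^k)$, the increment of the bounded sequence $\operatorname{tr}\tilde B_k+U(u_k)$. Its partial sums are therefore bounded. We claim that for some integer $K$,

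$$\Gamma_k\ge u_k^+/K-K\eta_k\qquad(k\ge K). \tag{22}$$

Otherwise there are indices $k_j\ge j$ at which $\Gamma<u^+/j-j\eta$. We work along this sequence and omit the index. Since

$$\Gamma\ge\frac{u^+}{P+2}-\zeta-z,$$

we have, for large $j$,

$$0<z\le pq,\qquad u^+=O(z),\qquad \eta=o(z),\qquad \limsup\Gamma\le0. \tag{23}$$

In particular $\zeta/q\to0$, so (12) gives $\hat\ell\le1-w+o(1)$. Pass to a subsequence on which all the bounded scalars converge.

*First suppose that $\lim z>0$.* The limits satisfy

$$0<z<Pq,\qquad z\le(1-\nu)(1-w),\qquad 0\le\ell\le1-w-z,\qquad |r|\le c\le1.$$

In particular $w<1$, so $u>0$.

In case (I), if $c\le1/P$ then $a>0$, and $\gamma$ converges to a number at most $c^2/(aq)$. Thus Lemma 2.3 applies.

In case (II), (21) gives $|r|\le\min\{c,\sigma a\}\le\min\{c,1/P\}$ in the limit. Using (21) once more,

$$\limsup\gamma\le\frac{\min\{c,1/P\}}{(P-1)q}.$$

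Thus Lemma 2.4 applies along a further subsequence. In either case $\lim\Gamma>0$, contradicting (23).

*Now suppose that $z\to0$.* Then $u\to0$ and $|u|=O(q)$. It suffices to prove $\liminf U(u')>0$, which again contradicts (23).

In case (II), (23) shows that $w$ is bounded away from zero. In case (I), eventually $U(u)=0$, so $u-z\le\Gamma<u^+/j$. Hence

$$u^+\le(1+o(1))z,\qquad \lim w\ge\frac1{1+p}>\frac1{1+P}. \tag{24}$$

In both cases $U(\lim w)>0$. By (12), it remains to show that $\gamma\ell\to0$, since then $\lim u'\ge\lim w$.

If $q\to0$, then $a\to1$, and (20) gives $r=O(q)$. So $\gamma\to0$.

If $\lim q>0$, then $w\to1$ and $\ell\to0$. In case (II), $\gamma$ is bounded by (21). In case (I), it is bounded unless $a\to0$. But $a\to0$ would imply $q\to1$, and then (12), (23) and (24) would give

$$z\le(1-\nu)\frac{u^++C\zeta}q\le(1-\nu+o(1))z,$$

which is impossible. This proves (22).

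Summing (22), and using $u_k\ge-\zeta_k$ and (17), we obtain

$$\sum_k\big(|u_k|+|u_k'|\big)<\infty. \tag{25}$$

*(4) Iterations with $a_k\ge\nu/2$.* Let $\mathcal K$ be the set of these indices. We claim that $q_k=O(|u_k|+\eta_k)$ on $\mathcal K$.

Otherwise, along a subsequence of $\mathcal K$ we have $|u|+\eta=o(q)$. Then $w\to1$ and $\hat\ell\to0$. Since $q\le1-u$,

$$\ell=\hat\ell+\varphi q\le1-\delta+o(1).$$

By (20), $r=O(q)$, so $\gamma$ is bounded. Now (12) gives $\liminf u'>0$, contrary to (25). Consequently,

$$\sum_{k\in\mathcal K}q_k<\infty. \tag{26}$$

*(5) The remaining iterations.* By (9),

$$\ln\frac{\det B_{k+1}}{\det B_k}=\ln\big(1+\varphi_k(\mu_k-1)\big)-\ln a_k. \tag{27}$$

For $k\notin\mathcal K$, this is at least $\ln2$.

Let $k\in\mathcal K$. Then $-\ln a_k\ge-\zeta_k$. If $q_k=0$, the first term on the right of (27) is zero. Otherwise it equals $-\ln(1+z_k/\ell_k)\ge-pq_k/\ell_k$. Rearranging the last formula of (12) gives

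$$\frac{q_k}{\ell_k}=\frac{q_k+u_k'r_k^2/a_k}{1-u_k'}=O(q_k+|u_k'|).$$

By (25) and (26), the negative parts of (27) are summable.

Since $\det B_k$ is bounded above, only finitely many indices lie outside $\mathcal K$. Moreover, $\det B_k$ is bounded away from zero, so $B_k^{-1}$ is bounded.

We now have $\sum(q_k+|c_k|)<\infty$. In particular $a_k\to1$, so part (2) shows that $\lambda_k=1$ eventually. Finally,

$$\frac{\|G_k^{-1/2}g_{k+1}\|^2}{\|G_k^{-1/2}g_k\|^2}=\frac{r_k^2+a_kq_k}{a_k^2+a_kq_k}$$

is summable by (20). Since $m\|x_k-x^*\|\le\|g_k\|\le M\|x_k-x^*\|$, this proves (16). The last assertion follows from (16) and the arithmetic–geometric mean inequality. ∎

The proof also gives $\|\tilde B_ke_k-e_k\|\to0$, and hence $\mu_k\to1$. Thus the truncated rule

$$\varphi_k=\max\{-p,(1-\nu)\varphi_k^*\} \tag{28}$$

eventually uses the constant $-p$ at every iteration. We now show that superlinear convergence can fail as soon as $p$ reaches $p^*$.

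**Theorem 3.3.** Let $p\ge p^*$, $n\ge2$ and $f(x)=\|x\|^2/2$. There are $x_0$ and $B_0\succ0$ such that Algorithm 1 with the rule (28) takes only unit steps and satisfies

$$\frac{\|x_{k+1}\|}{\|x_k\|}=\sqrt{\frac2{p(p-1)}}\in(0,1)\qquad\text{for all }k.$$

This holds for every choice of $M_0$, $F_k$ and $t_k$.

**Proof.** It suffices to treat $n=2$, since we may append zero coordinates to $x_0$ and an identity block to $B_0$. Here $y_k=s_k$ and $Q_k=\|s_k\|^2$ for every $t_k$. Note that $p>2$. Put $\omega=(p-1)/(p+1)$ and

$$B_0=\operatorname{diag}(1,\omega),\qquad x_0=-(\sqrt\omega,\omega)^T.$$

The unit step is $s_0=(\sqrt\omega,1)^T$, and it gives $x_1=(0,1-\omega)^T$. Direct calculation yields

$$\frac{s_0^TB_0s_0}{\|s_0\|^2}=1-\frac1p,\qquad \mu_0=1+\frac1{p^2},\qquad \frac{g_1^Ts_0}{\Delta_0}=\frac1{p-1}\le\sigma.$$

Also

$$\frac{f_0-f_1}{\Delta_0}=\frac12\Big(1-\frac1{p-1}\Big)\ge\frac{1-\sigma}2\ge\varepsilon_1.$$

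So the unit step is accepted. Since $\varphi_0^*=-p^2$ and $p\ge1/(1-\nu)$, the rule (28) gives $\varphi_0=-p$.

By (9), $\det B_1=\omega$. Also $B_1s_0=s_0$. Hence $B_1$ has eigenvalue $1$ along $s_0$ and eigenvalue $\omega$ along $s_0^\perp$. The components of $x_1$ in these directions have absolute values in the ratio $1:\sqrt\omega$, as do the coordinates of $x_0$.

There is therefore an orthogonal matrix $W$ such that

$$B_1=WB_0W^T,\qquad x_1=\frac{1-\omega}{\sqrt{\omega(1+\omega)}}\,Wx_0=\sqrt{\frac2{p(p-1)}}\,Wx_0.$$

All the calculations above are invariant under orthogonal transformations and scaling of $x$. The result follows by induction. ∎

For every $\nu$, this example has $\varphi_k\in[(1-\nu)\varphi_k^*,1-\delta]$ and satisfies the monotone Wolfe conditions. It therefore contradicts the unrestricted assertion of [1, Theorem 3.2]. Combining Theorems 3.2 and 3.3 gives the exact range.

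**Corollary 3.4.** Let $n\ge2$. Suppose that the search is strong, or that it is monotone, or that $\nu\ge1/(2-2\varepsilon_1)$. Then every infinite run of Algorithm 1 on every problem satisfying Assumptions 1–3 converges Q-superlinearly if and only if

$$p<\max\Big\{\frac1{1-\nu},\ 1+\frac1\sigma\Big\}.$$

**Proof.** Necessity is Theorem 3.3, and sufficiency is Theorem 3.2. For the weak search, the condition $\nu\ge1/(2-2\varepsilon_1)$ means that $p^*=1/(1-\nu)$, so case (I) applies. ∎

One case remains undecided. For the non-monotone weak search with $\nu<1/(2-2\varepsilon_1)$, our results place the threshold between $1/(1-\nu)$ and $1+1/(1-2\varepsilon_1)$, but do not determine it.
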